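# The Worst-Case Failure Probability of Randomized-Greedy Sampling under Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized-greedy sampling selects $m$ out of $N$ nodes while examining only a random fraction $\log(1/\epsilon)/m$ of them in each iteration. Suppose the objective is monotone and has element-wise curvature at most $c$, as does the reduction of the mean-square error (MSE) in Bayesian graph signal sampling. Then the expected approximation factor is at least $1-e^{-1/c}-\epsilon/c$. We ask how often a single run falls short, and we determine the answer up to a constant factor. For every $0<\tau\le1$, the worst-case probability, over all such objectives and problem sizes, of a factor below
$$1-\frac{e^{-(1-\tau)/c}}{1+\tau/c}$$
lies between $\epsilon^\tau$ and $K\epsilon^\tau$. Here $K$ is a large constant that depends only on $c$. Consequently, $\Theta_c(\log(1/\delta)/\sqrt\eta)$ passes over the nodes are necessary and sufficient for one run to come within $\eta$ of $1-e^{-1/c}$ with probability $1-\delta\ge1/2$. If the sample size varies within a bounded ratio, then for large $m$ the exponent is the number of passes spent in the first $\tau m$ iterations. The upper bounds apply to the MSE. The lower bound is attained by MSE instances for $\tau=1$, and by general set functions for $\tau<1$.

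**Keywords:** graph signal processing, sampling, weak submodularity, stochastic greedy algorithm, tail bounds

## 1 Introduction

Measuring a signal at every node of a large network is rarely affordable. When the signal is bandlimited, one can observe a few nodes and interpolate the rest, and the choice of those nodes determines the reconstruction error. Greedy selection makes this choice with a provable guarantee [2], but it scans the whole graph once for each selected node.

Hashemi, Shafipour, Vikalo and Mateos [1] reduce this cost by scanning a fresh random subset in each iteration, as in the stochastic greedy method of [3]. Their analysis covers non-stationary signals and node-dependent noise. It rests on the fact that the MSE reduction has bounded *element-wise curvature*.

A sampling set is usually computed once and then deployed, so its distribution matters as much as its mean. For this reason [1] also gives a high-probability bound, which assumes that certain quantities generated by the algorithm are independent. This paper asks what bounded curvature alone implies: *for a given target $\alpha$, how large can the probability be that one run achieves less than a fraction $\alpha$ of the optimum?*

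### 1.1 Related work

The factor $1-1/e$ for greedy maximization of a monotone submodular function is due to [4], and it was extended to weak submodular functions in [5]. Guarantees in expectation for the randomized algorithm appear in [3] for submodular objectives and in [1, 6, 7] for weak submodular ones.

The closest works are those on high-probability guarantees. Hassidim and Singer [8] study a model in which each selected element has a nearly maximal gain in expectation. They obtain an exponentially small failure probability for large budgets and discuss stochastic greedy as an application. In [1, Theorem 3] and [9], the ratios between the randomized gain and the greedy gain are assumed to be independent, with means bounded from below. The resulting failure probability is $e^{-Cm}$. In [10], independence is replaced by a martingale assumption.

The probability of returning an exactly optimal set is studied in [11], where it motivates increasing sample sizes. For submodular objectives there are also deterministic algorithms that reach $1-1/e-\eta$ with $O(N/\eta)$ evaluations [12, 13]. None of these results identifies the lower tail of the randomized-greedy algorithm itself.

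### 1.2 Contribution

Our results make no assumption on the random gains.

We first give a short bound with an explicit constant (Theorem 1). It implies that $O(\log(1/\delta)/\eta)$ passes suffice for accuracy $\eta$ and failure probability $\delta\le 1/2$.

The main result (Theorems 2 and 3) determines the worst-case failure probability over monotone objectives of curvature at most $c$, for every target below $1-e^{-1/c}$. The upper and lower bounds differ by a factor that depends on neither the target nor $\epsilon$. The correct dependence on the accuracy turns out to be $1/\sqrt\eta$, whereas $\log(1/\eta)$ passes suffice in expectation. The case $c=1$ gives the worst-case tail of stochastic greedy on submodular functions. The lower bound also shows that, at fixed $\epsilon$, the worst-case failure probability does not vanish as $m$ grows, even for the MSE.

The same theorems cover sample sizes that vary within a bounded ratio. For large $m$, only the effort spent in an initial segment of the run enters the exponent. For a fixed target and $\delta\to0$, moving the effort to that segment is asymptotically optimal (Corollary 2).

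### 1.3 Organization

Section 2 fixes the model. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notations

The node set is $\mathcal N$, with $|\mathcal N|=N$, and the budget is $m\le N$. All set functions $f$ are monotone, satisfy $f(\emptyset)=0$, and are not identically zero. The marginal gain is $f_j(\mathcal S)=f(\mathcal S\cup\{j\})-f(\mathcal S)$, which vanishes for $j\in\mathcal S$. We fix a set $\mathcal O$ that maximizes $f$ among the sets of size $m$. Logarithms are natural, and $y_+=\max\{y,0\}$.

### 2.2 Bayesian sampling of spectrally sparse graph signals

Let $\mathbf x=\mathbf U\bar{\mathbf x}$, where $\mathbf U\in\mathbb R^{N\times k}$ consists of $k$ orthonormal graph eigenvectors and has rows $\mathbf u_j^\top$. The vector $\bar{\mathbf x}$ has mean zero and covariance $\mathbf W\succ0$. Node $j$ is observed in independent noise of variance $\sigma_j^2>0$. The best linear estimator from the nodes in $\mathcal S$ has MSE $\mathrm{Tr}(\mathbf\Sigma_{\mathcal S})$, where
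$$\mathbf\Sigma_{\mathcal S}=\Big(\mathbf W^{-1}+\sum_{j\in\mathcal S}\sigma_j^{-2}\mathbf u_j\mathbf u_j^\top\Big)^{-1}.$$
The *MSE objective* is $f(\mathcal S)=\mathrm{Tr}(\mathbf W-\mathbf\Sigma_{\mathcal S})$. For this objective, $f(\mathcal S)\ge\alpha f(\mathcal O)$ is equivalent to
$$\mathrm{Tr}(\mathbf\Sigma_{\mathcal S})\le\alpha\,\mathrm{Tr}(\mathbf\Sigma_{\mathcal O})+(1-\alpha)\mathrm{Tr}(\mathbf W).$$

### 2.3 Curvature and weak submodular functions

**Definition 1.** For $c\ge1$, a function $f$ has *element-wise curvature at most $c$* if $f_j(\mathcal T)\le c f_j(\mathcal S)$ whenever $\mathcal S\subseteq\mathcal T$ and $j\notin\mathcal T$. We denote the class of these functions by $\mathcal F_c$.

The class $\mathcal F_1$ consists of the submodular functions. By [1, Theorem 4], the MSE objective belongs to $\mathcal F_c$ with
$$c=\frac{\lambda_{\max}^2(\mathbf W)}{\lambda_{\min}^2(\mathbf W)}\max_j\Big(1+\frac{\lambda_{\max}(\mathbf W)}{\sigma_j^2}\Big)^3.$$

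The usual analysis of greedy methods needs only the inequality
$$\sum_{o\in\mathcal O}f_o(\mathcal S)\ge\gamma_0\big(f(\mathcal O)-f(\mathcal S)\big)\qquad\text{for all }\mathcal S. \tag{1}$$
It holds on $\mathcal F_c$ with $\gamma_0=1/c$. For the MSE objective it also holds with $\gamma_0^{-1}=1+\max_j\mathbf u_j^\top\mathbf W\mathbf u_j/\sigma_j^2$, essentially as shown in [7]. Indeed, the matrix inversion lemma gives
$$f(\mathcal S\cup\mathcal O)-f(\mathcal S)\le\sum_{o\in\mathcal O\setminus\mathcal S}\frac{\mathbf u_o^\top\mathbf\Sigma_{\mathcal S}^2\mathbf u_o}{\sigma_o^2}=\sum_{o\in\mathcal O\setminus\mathcal S}\Big(1+\frac{\mathbf u_o^\top\mathbf\Sigma_{\mathcal S}\mathbf u_o}{\sigma_o^2}\Big)f_o(\mathcal S),$$
and $\mathbf\Sigma_{\mathcal S}\preceq\mathbf W$.

## 3 Reliability of Randomized-Greedy Sampling

### 3.1 Randomized-greedy selection

We allow the fraction of examined nodes to depend on the iteration.

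> **Algorithm 1** (Randomized-greedy sampling [1, 3])
>
> **Input:** $f$, $m$, and fractions $p_0,\dots,p_{m-1}\in(0,1]$.
>
> Set $\mathcal S_0=\emptyset$. For $i=0,\dots,m-1$:
>
> 1. Draw a uniformly random subset $\mathcal R_i\subseteq\mathcal N\setminus\mathcal S_i$ of size $\min\{\lceil p_iN\rceil,N-i\}$.
> 2. Choose $j\in\mathcal R_i$ with the largest $f_j(\mathcal S_i)$, breaking ties by a fixed order.
> 3. Set $\mathcal S_{i+1}=\mathcal S_i\cup\{j\}$.
>
> **Output:** $\mathcal S_m$.

The *standard schedule* of [1] is $p_i=\log(1/\epsilon)/m$, where $e^{-m}\le\epsilon<1$. More generally, a *profile* is a piecewise continuous function $\pi$ on $[0,1]$, bounded above and below by positive constants. For $m\ge\sup\pi$ it defines the schedule $p_i=\pi(i/m)/m$.

For a given schedule, the worst-case failure probability at target $\alpha$ is
$$P_m(\alpha)=\sup_{N\ge m,\ f\in\mathcal F_c}\Pr\{f(\mathcal S_m)<\alpha f(\mathcal O)\}.$$

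### 3.2 Theoretical analysis

We begin with a bound that uses only (1).

**Theorem 1.** *Suppose that $f$ satisfies (1) with $0<\gamma_0\le1$. Under the standard schedule, for all $0<\tau\le1$,*
$$\Pr\big\{f(\mathcal S_m)<(1-e^{-\gamma_0(1-\tau)})f(\mathcal O)\big\}\le2\epsilon^\tau.$$

*Proof.* See Appendix A. ∎

Theorem 1 treats a fraction $\tau$ of the iterations as entirely lost, so its loss is linear in $\tau$. Under bounded curvature, a node that is very valuable late in the run was already valuable at the start. This fact makes the loss quadratic. Define
$$\alpha_c(\tau)=1-\frac{e^{-(1-\tau)/c}}{1+\tau/c},\qquad 0\le\tau\le1.$$
This function decreases strictly from $1-e^{-1/c}$ to $1/(1+c)$.

**Theorem 2.** *For all $c,B\ge1$ there is a constant $K(c,B)$ with the following property. If $f\in\mathcal F_c$ and $\max_ip_i\le B\min_ip_i$, then for all $0<\tau\le1$,*
$$\Pr\{f(\mathcal S_m)<\alpha_c(\tau)f(\mathcal O)\}\le K(c,B)\exp\Big(-\sum_{0\le i<\tau m}p_i\Big).$$
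*In particular, under the standard schedule this probability is at most $K(c,1)\,\epsilon^\tau$.*

*Proof.* The gains concentrate once no optimal node is too valuable. We stop the process when this happens, using a threshold that shrinks as iteration $\tau m$ approaches. Every unusually large gain postpones that deadline, and a supermartingale bounds the probability of missing it. The details are in Appendix B. ∎

The proof gives $\log K(c,B)=O(B^2c^2\log(2Bc))$, with a large absolute constant. Theorem 2 therefore identifies the order of the failure probability, while Theorem 1 is the bound to use for numerical certificates. The next result shows that the order is exact.

**Theorem 3.** *For every $c\ge1$, every profile $\pi$ and all $0<\tau\le1$,*
$$\liminf_{m\to\infty}P_m(\alpha_c(\tau))\ge\exp\Big(-\int_0^\tau\pi\Big).$$
*Moreover, $\liminf_m P_m(\alpha)\ge\exp(-\int_0^1\pi)$ for every $\alpha>0$, even if the supremum is restricted to submodular MSE objectives of bandwidth one.*

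*Proof.* See Appendix C. ∎

In the extremal instance, one valuable node is overlooked during the first $\tau m$ iterations. The algorithm spends those iterations on nodes whose combined value that single node would have supplied.

For the standard schedule, the two theorems give
$$\epsilon^\tau\ \le\ \sup_{m\ge\log(1/\epsilon)}P_m(\alpha_c(\tau))\ \le\ K(c,1)\,\epsilon^\tau\qquad(0<\epsilon<1,\ 0<\tau\le1). \tag{2}$$
For all targets $0<\alpha\le1/(1+c)$, the supremum lies between $\epsilon$ and $K(c,1)\epsilon$. Lowering the target below $1/(1+c)$ thus improves the worst-case failure probability by at most a constant factor.

**Remark 1.** Exponential decay in $m$ does hold when no node dominates. Suppose that $f\in\mathcal F_c$ and $f(\{o\})\le bf(\mathcal O)$ for all $o\in\mathcal O$. Under the standard schedule, the factor falls below $1-e^{-1/c}-\epsilon^{1/4}-\eta$ with probability at most $\epsilon^{\eta/(4b)}$; see the end of Appendix B.2. For fixed $\epsilon,\eta$ and $b=O(1/m)$, this is exponentially small in $m$.

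### 3.3 Complexity analysis

Algorithm 1 evaluates at most $N\sum_ip_i+m$ marginal gains, each of which costs $O(k^2)$ operations for the MSE [1]. We call $\sum_ip_i$ the number of *passes*. It equals $\log(1/\epsilon)$ for the standard schedule and tends to $\int_0^1\pi$ for a profile.

For $0<\alpha<1-e^{-1/c}$, let $\tau_c(\alpha)$ be the solution of $\alpha_c(\tau)=\alpha$ if $\alpha\ge1/(1+c)$, and let $\tau_c(\alpha)=1$ otherwise.

**Corollary 1.** *For $0<\delta<1$, let $t^*$ be the infimum of the numbers of passes for which the standard schedule satisfies $\sup_mP_m(\alpha)\le\delta$. Then*
$$\frac{\log(1/\delta)}{\tau_c(\alpha)}\le t^*\le\frac{\log(1/\delta)+\log K(c,1)}{\tau_c(\alpha)}.$$
*For $\alpha=1-e^{-1/c}-\eta$ and $\delta\le1/2$, this gives $t^*=\Theta_c(\log(1/\delta)/\sqrt\eta)$.*

*Proof.* The bounds restate (2) and the sentence after it. Taylor expansion gives $\alpha_c(0)-\alpha_c(\tau)=e^{-1/c}\tau^2/(2c^2)+O(\tau^3)$. Hence $\tau_c(\alpha)\sim c\sqrt{2e^{1/c}\eta}$ as $\eta\to0$. ∎

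A decreasing schedule removes the factor $1/\tau_c(\alpha)$ when $\delta$ is small.

**Corollary 2.** *Fix $c$ and $0<\alpha<1-e^{-1/c}$. As $\delta\to0$, the infimum of $\int_0^1\pi$ over the profiles with $\limsup_mP_m(\alpha)\le\delta$ is $(1+o(1))\log(1/\delta)$.*

*Proof.* Theorem 3 gives the lower bound. For the upper bound, write $\tau=\tau_c(\alpha)$ and fix $B\ge1$. Let $\pi$ equal $\tau^{-1}\log(K(c,B)/\delta)$ on $[0,\tau]$, and let it be $B$ times smaller afterwards. This profile qualifies by Theorem 2, and
$$\int_0^1\pi\le\Big(1+\frac1{B\tau}\Big)\log\frac{K(c,B)}\delta.$$
Let $\delta\to0$ and then $B\to\infty$. ∎

The lower bounds in this section concern one run of Algorithm 1, and not arbitrary sampling methods.

## 4 Numerical Examples

Table 1 evaluates Theorem 3 for the standard schedule with $\epsilon=0.01$. The entries come from the formulas, and no simulation is involved.

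**Table 1.** Targets, and the probabilities with which a run can miss them.

| $\tau$ | $\alpha_1(\tau)$ | $\alpha_2(\tau)$ | $\epsilon^\tau$ |
|---|---|---|---|
| $1/4$ | 0.622 | 0.389 | 0.316 |
| $1/2$ | 0.596 | 0.377 | 0.100 |
| $3/4$ | 0.555 | 0.358 | 0.032 |
| $1$ | 0.500 | 0.333 | 0.010 |

For example, on suitable submodular instances one run in ten falls below $0.596$, however large the budget is. Reducing this rate to one in a hundred requires $\epsilon\le10^{-4}$.

## 5 Conclusion

We determined, up to a factor depending only on $c$, the worst-case lower tail of standard randomized-greedy selection over monotone objectives of curvature at most $c$. The failure probability is of the order of an explicit power of $\epsilon$. It is governed by the chance of overlooking one node during an initial segment of the run.

For targets above $1/(1+c)$, our extremal functions are not claimed to be MSE objectives, and the MSE may have a lighter tail there. Deciding this, and finding the best constant in (2), remain open.

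## Appendix A: Proof of Theorem 1

In Appendices A and B we normalize $f(\mathcal O)=1$ and write
$$G_i=1-f(\mathcal S_i)\in[0,1],\qquad g_i=G_i-G_{i+1}.$$
The symbols $\Pr_i$ and $\mathbb E_i$ denote conditioning on $\mathcal R_0,\dots,\mathcal R_{i-1}$. Since $|\mathcal R_i|/(N-i)\ge p_i$, sampling without replacement gives
$$\Pr\nolimits_i\{\mathcal R_i\cap\mathcal A=\emptyset\}\le(1-p_i)^{|\mathcal A|}\le e^{-p_i|\mathcal A|}\qquad(\mathcal A\subseteq\mathcal N\setminus\mathcal S_i). \tag{3}$$

The following lemma is an exponential-moment counterpart of the one-step bound in [3, Lemma 2].

**Lemma 1.** *Let $y_o\ge0$, $o\in\mathcal O$, be determined before iteration $i$ and vanish for $o\in\mathcal S_i$. Suppose that at most $r$ of them are positive, where $r>0$, and let $e^{-rp_i}\le\zeta\le1$. Let $Y=\max\{y_o:o\in\mathcal R_i\cap\mathcal O\}$, with $\max\emptyset=0$. Then*
$$\mathbb E_i\,e^{-Y}\le\prod_{o\in\mathcal O}\big(\zeta+(1-\zeta)e^{-y_o}\big)^{1/r}.$$

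*Proof.* By (3),
$$\mathbb E_i\,e^{-Y}=\int_0^\infty\Pr\nolimits_i\{Y\le y\}\,e^{-y}dy\le\int_0^\infty\prod_{o:\,y_o>0}\big(\zeta^{\mathbf 1[y_o>y]}\big)^{1/r}e^{-y}dy.$$
The exponents sum to at most one, and $e^{-y}dy$ is a probability measure. Hölder's inequality gives the claim. ∎

To prove the theorem, let $t=\log(1/\epsilon)$ and $\psi(y)=-\log(\epsilon+(1-\epsilon)e^{-y})$. The function $\psi$ is increasing and concave with $\psi(0)=0$, so it is subadditive. Put $Y_i=g_i/(\gamma_0G_i)$ if $G_i>0$, and $Y_i=1$ otherwise. Then $G_m\le\exp(-\gamma_0\sum_iY_i)$.

If $G_i>0$, apply Lemma 1 with $r=m$, $\zeta=\epsilon$ and $y_o=tf_o(\mathcal S_i)/(\gamma_0G_i)$. By (1) we have $\sum_oy_o\ge t$, and therefore
$$\mathbb E_i\,e^{-tY_i}\le\exp\Big(-\frac1m\sum_o\psi(y_o)\Big)\le e^{-\psi(t)/m}\le(2\epsilon)^{1/m}.$$
The final bound also holds if $G_i=0$. Thus $\mathbb E\,e^{-t\sum_iY_i}\le2\epsilon$, and Markov's inequality yields
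$$\Pr\Big\{\sum_iY_i<1-\tau\Big\}\le2\epsilon\,e^{t(1-\tau)}=2\epsilon^\tau.\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Weights and a stopping time

Set
$$\gamma=1/c,\qquad p=\min_ip_i,\qquad t=pm\le m,\qquad n=\lceil\tau m\rceil,\qquad\Lambda=\sum_{i<n}p_i.$$
Then $\Lambda\le B(t\tau+1)$. If $t\tau<1$, the theorem holds with any $K\ge e^{2B}$. We therefore assume $t\tau\ge1$, so that $\Lambda\le2Bt\tau$. We use the constants
$$\xi=\frac{\gamma^2}{300B},\qquad\theta=\frac\xi6,\qquad L=1+\frac1\theta\log\frac{4B}\theta,\qquad J=\Big\lceil\frac3\xi\Big\rceil.$$
Note that $L\ge3/\theta=18/\xi$.

For $o\in\mathcal O$, define the *weight* $w_o(i)=\min_{l\le i}f_o(\mathcal S_l)$, and let $A_i=\max_ow_o(i)$. Weights are nonincreasing in $i$ and vanish on $\mathcal S_i$. Moreover,
$$g_i\ge w_o(i)\ \text{ for }o\in\mathcal R_i\cap\mathcal O,\qquad\sum_{o\in\mathcal O}w_o(i)\ge\gamma G_i. \tag{4}$$
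To see the second inequality, add the nodes of $\mathcal O$ to $\mathcal S_i$ one at a time. The total increase is at least $G_i$, and node $o$ contributes at most $cf_o(\mathcal S_l)$ for every $l\le i$.

Define the *surplus* $z_i$, its running total $Z_i$, and the *remaining time* $\rho_i$ by
$$z_i=\tfrac12(g_i-2/m)_+,\qquad Z_i=\sum_{l<i}z_l\le\tfrac12,\qquad\rho_i=\tau-\frac im+\frac{Z_i}2.$$
Let $T$ be the first $i$ at which $\rho_i<L/t$, or $A_i\le\xi(\rho_i+Z_i)$, or $i=m$. Exactly one of the following occurs:

- **(a)** $\rho_T\ge L/t$ and $A_T\le\xi(\rho_T+Z_T)$;
- **(b)** $\rho_T<L/t$;
- **(c)** $T=m$, $\rho_m\ge L/t$ and $A_m>\xi(\rho_m+Z_m)$.

We show that failure is unlikely in case (a), and that cases (b) and (c) are themselves unlikely.

### B.2 Case (a): all weights become small in time

Let $\kappa=1-e^{-t/4}$. For $b>0$, put
$$M_i(b)=\min\Big\{1,\sum_o\min\{w_o(i),b\}\Big\},\qquad D_i(b)=\frac{\kappa M_i(b)}m-g_i+z_i.$$
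The next lemma says that the gains keep up with the truncated weights even after the surplus is set aside.

**Lemma 2.** *If $0\le\lambda\le t/(4b)$, then $\mathbb E_i\,e^{\lambda D_i(b)}\le1$.*

*Proof.* Choose numbers $0\le a_o\le\min\{w_o(i),b\}$ with sum $M_i(b)$. Split them as $a_o'=\min\{a_o,2/m\}$ and $a_o''=a_o-a_o'$. Split the gain in the same way, $g_i=g'+g''$, so that $g_i-z_i=g'+g''/2$. By (4), $g'\ge a_o'$ and $g''\ge a_o''$ for every $o\in\mathcal R_i\cap\mathcal O$. Since $\sum_oa_o\le1$, at most $m/2$ of the $a_o''$ are positive.

For $y\ge0$ we have
$$\zeta+(1-\zeta)e^{-y}=e^{-y}\big(1+\zeta(e^y-1)\big)\le\exp\big(-y(1-\zeta e^y)\big).$$
Apply Lemma 1 first with $(r,\zeta,y_o)=(m,e^{-t},2\lambda a_o')$, and then with $(m/2,e^{-t/2},\lambda a_o'')$. In both cases $\zeta e^{y_o}\le e^{-t/4}$. Hence
$$\mathbb E_i\,e^{-2\lambda g'}\le\exp\Big(-\frac{2\kappa\lambda}m\sum_oa_o'\Big),\qquad\mathbb E_i\,e^{-\lambda g''}\le\exp\Big(-\frac{2\kappa\lambda}m\sum_oa_o''\Big).$$
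The Cauchy–Schwarz inequality gives $\mathbb E_i\,e^{-\lambda(g'+g''/2)}\le e^{-\kappa\lambda M_i(b)/m}$. ∎

Let $\omega_i=(1-\kappa\gamma/m)^{m-1-i}\in[0,1]$. For $b=j/t$ with $j=1,2,\dots$, set $\Delta(b)=8Bb\tau+4b^2$. Then $t\Delta(b)/(4b)\ge\Lambda+j$. The event $\{i<T\}$ is determined before iteration $i$. By Lemma 2 and Markov's inequality, each of the bounds
$$\sum_{i<T}D_i(b)\le\Delta(b),\qquad\sum_{T\le i<m}\omega_iD_i(b)\le\Delta(b) \tag{5}$$
therefore fails with probability at most $e^{-\Lambda-j}$. Outside an event of probability at most $2e^{-\Lambda}$, both hold for all $j$.

Assume that they do and that case (a) occurs. We prove that $G_m\le h(\tau)$, where
$$h(u)=1-\alpha_c(u)=\frac{e^{-\gamma(1-u)}}{1+\gamma u}.$$

Write $u=T/m$, $\rho=\rho_T$ and $Z=Z_T$, and take $b=\lceil t\xi(\rho+Z)\rceil/t$. Since $t\xi\rho\ge18$, we have $A_T\le b\le2\xi(\rho+Z)$. Monotonicity of the weights and (4) imply
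$$M_i(b)\ge\gamma G_T\quad(i<T),\qquad M_i(b)\ge\gamma G_i\quad(i\ge T).$$
The first bound in (5) gives $\kappa\gamma uG_T-(1-G_T)+Z\le\Delta(b)$. Thus
$$(1+\gamma u)G_T\le1-Z+\Delta(b)+e^{-t/4}.$$
For $i\ge T$ we have $G_{i+1}\le(1-\kappa\gamma/m)G_i+D_i(b)$. Iterating gives
$$G_m\le e^{-\gamma(1-u)}G_T+e^{-t/4}+\sum_{T\le i<m}\omega_iD_i(b). \tag{6}$$
Together with the second bound in (5), these inequalities yield
$$G_m\le h(u)(1-Z)+2\Delta(b)+2e^{-t/4}. \tag{7}$$

*The error terms.* Let $Q=\tau\rho+2Z$, so that $\tau(\rho+Z)\le Q$. From $0<\rho\le\tau+Z/2\le5/4$ and $Z\le1/2$ we get
$$(\rho+Z)^2\le\tau\rho+\tfrac52\rho Z+Z^2\le2Q.$$
Hence $2\Delta(b)\le32B\xi Q+64\xi^2Q\le33B\xi Q$. Also $Q\ge\tau\rho\ge L/t^2$, so $2e^{-t/4}\le18/t^2\le\xi Q$. In total,
$$2\Delta(b)+2e^{-t/4}\le34B\xi Q\le\gamma^2Q/8. \tag{8}$$

*The margin.* On $[0,1]$ we have $1/e\le h\le1$ and $h'(y)=\gamma^2y\,h(y)/(1+\gamma y)$. Since $e^v/(1+v)^2\ge e/4$ for $0\le v\le1$, it follows that
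$$\gamma^2y/4\le h'(y)\le h(y)/2.$$
Recall that $\tau-u=\rho-Z/2$. If $u\le\tau$, the lower bound on $h'$ gives
$$h(\tau)-h(u)(1-Z)\ge\frac{\gamma^2\tau}8\Big(\rho-\frac Z2\Big)+\frac Ze\ge\frac{\gamma^2\tau\rho}8+\frac Z4.$$
If $u>\tau$, the upper bound on $h'$ and the monotonicity of $h$ give
$$h(\tau)-h(u)(1-Z)\ge h(u)\Big(\frac\rho2+\frac{3Z}4\Big)\ge\frac\rho8+\frac Z4.$$
In both cases the margin is at least $\gamma^2Q/8$. By (7) and (8), $G_m\le h(\tau)$. We conclude that
$$\Pr\{\text{case (a) and }G_m>h(\tau)\}\le2e^{-\Lambda}. \tag{9}$$

In the setting of Remark 1, all weights are at most $b$ from the start, so (6) holds with $T$ and $u$ replaced by $0$. By Lemma 2, the sum in (6) exceeds $\eta$ with probability at most $e^{-t\eta/(4b)}$. This proves the remark.

### B.3 Case (b): time runs out

Let $v_i=t\rho_i$ and fix $i<T$. Then $v_i\ge L$ and $A_i>\xi\rho_i\ge18/m$. We always have $v_{i+1}\ge v_i-p\ge L-1$.

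Fix a node of weight $A_i$. It lies in $\mathcal R_i$ with probability at least $1-e^{-p_i}$, and in that event
$$\rho_{i+1}-\rho_i\ge\frac{g_i}4-\frac3{2m}\ge\frac{\xi\rho_i}4-\frac{\xi\rho_i}{12}=\theta\rho_i.$$

Define
$$\Phi(v)=2-\frac{4B}\theta e^{-\theta v},\qquad\Psi(v)=e^{-v}\Phi(v).$$
For $v\ge L-1$ we have $1\le\Phi(v)\le2$ and $\Phi'(v)\le\theta<1$, so $\Psi$ is decreasing there. With $v=v_i$,
$$\begin{aligned}\mathbb E_i\,\Psi(v_{i+1})&\le e^{-p_i}\Psi(v-p)+(1-e^{-p_i})\Psi((1+\theta)v)\\&\le e^{p-p_i-v}\big[\Phi(v-p)+2(e^{p_i}-1)e^{-\theta v}\big]\\&\le e^{p-p_i}\Psi(v).\end{aligned}$$
The last step uses $e^{p_i}-1\le2Bp$ and $\Phi(v)-\Phi(v-p)\ge4Bp\,e^{-\theta v}$. Therefore
$$V_i=\Psi(v_i)\exp\Big(\sum_{l<i}(p_l-p)\Big),$$
stopped at $T$, is a nonnegative supermartingale with $V_0\le2e^{-t\tau}$.

In case (b) we have $t\tau-pT\le v_T<L$. Thus $\Psi(v_T)\ge e^{-L}$ and $p(n-T)\le L+1$. Since $0\le p_l-p\le(B-1)p$,
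$$\sum_{l<T}(p_l-p)\ge\Lambda-pn-(B-1)(L+1)\ge\Lambda-t\tau-1-(B-1)(L+1).$$
Hence $V_T\ge\exp(\Lambda-t\tau-B(L+1))$ in case (b). Optional stopping and Markov's inequality give
$$\Pr\{\text{case (b)}\}\le2e^{B(L+1)}e^{-\Lambda}. \tag{10}$$

### B.4 Case (c): a valuable node is never selected

Call $o\in\mathcal O$ *alive at time $i$* if $w_o(i)>0$ and fewer than $J$ of the gains $g_0,\dots,g_{i-1}$ are at least $w_o(i)$. Since weights are nonincreasing, the set of alive nodes can only shrink.

In case (c) we have $A_m>18/m$, so every gain $g_i\ge A_m$ has surplus $z_i\ge A_m/3$. As $Z_m<A_m/\xi$, there are fewer than $J$ such gains. Thus a node of weight $A_m$ is alive at time $m$.

**Lemma 3.** *The probability that some node is alive at time $m$ is at most $16^J\exp(-\sum_{i<m}p_i)$.*

*Proof.* We mark iterations as follows. If at least two nodes are alive at time $i$, fix two of them with the largest weights, and mark iteration $i$ if $\mathcal R_i$ contains either one. If exactly one node $o$ is alive, mark iteration $i$ if $g_i\ge w_o(i)$.

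While at least two nodes are alive, the second-largest alive weight is nonincreasing, and the gain of every earlier marked iteration is at least this weight. Hence there are at most $J$ marks of the first kind. If a node is alive at time $m$, there are also fewer than $J$ marks of the second kind.

Let $\mu_i$ be the number of marks before time $i$, and put
$$X_i=\mathbf 1[\text{some node is alive at time }i]\;4^{-\mu_i}\exp\Big(\sum_{l<i}p_l\Big).$$
We check that $X_i$ is a supermartingale. If no node is alive, it stays at zero. If at least two nodes are alive, then by (3),
$$\frac{\mathbb E_iX_{i+1}}{X_i}\le e^{p_i}\Big(e^{-2p_i}+\frac{1-e^{-2p_i}}4\Big)=e^{-p_i}+(1-e^{-p_i})\frac{1+e^{p_i}}4\le1.$$

Suppose that only $o$ is alive. Let $\mathcal H$ be the set of unselected nodes $j\ne o$ with $f_j(\mathcal S_i)\ge w_o(i)$.

- If $\mathcal R_i$ meets $\mathcal H$, the iteration is marked, and $X_{i+1}/X_i\le e/4<1$.
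- Conditioned on avoiding $\mathcal H$, the set $\mathcal R_i$ is uniform among the subsets of its size of the remaining nodes. It therefore contains $o$ with probability at least $p_i$. In that event $o$ is selected and $X_{i+1}=0$. The conditional mean of $X_{i+1}/X_i$ is thus at most $(1-p_i)e^{p_i}\le1$.

Consequently $\mathbb E X_m\le1$. Since $\mu_m\le2J$ whenever $X_m>0$, the lemma follows. ∎

Adding (9), (10) and the bound of Lemma 3, we obtain
$$\Pr\{G_m>h(\tau)\}\le\big(2+2e^{B(L+1)}+16^J\big)e^{-\Lambda}.$$
The constant in parentheses depends only on $c$ and $B$, and it exceeds $e^{2B}$. We take it as $K(c,B)$. ∎

## Appendix C: Proof of Theorem 3

**The MSE instance.** Take a cycle on $N$ nodes, with $k=1$, $\mathbf U=N^{-1/2}\mathbf 1$ and $\mathbf W=N$. Let $\sigma_1^2=1$, and let $\sigma_j^2=\sigma^2>2m/\alpha$ for $j\ge2$. Then
$$f(\mathcal S)=\frac{Ny}{1+y},\qquad\text{where }y=\sum_{j\in\mathcal S}\sigma_j^{-2}.$$
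This is an increasing concave function of a nonnegative additive function, so it is submodular. We have $f(\mathcal O)\ge N/2$. If node 1 is never drawn, then $f(\mathcal S_m)\le Nm/\sigma^2<\alpha f(\mathcal O)$.

As $N\to\infty$, the probability of this event tends to $\prod_{i<m}(1-p_i)$. This product tends to $\exp(-\int_0^1\pi)$ as $m\to\infty$. This proves the second claim, and also the first claim for $\tau=1$.

**The case $\tau<1$.** Let $\gamma=1/c$ and fix $\tau'\in(\tau,1)$. Choose $\beta\in(0,1)$ so that
$$\frac{\gamma\tau'/\beta+1-e^{-\gamma(1-\tau')}}{\gamma\tau'/\beta+\beta}<\alpha_c(\tau). \tag{11}$$
This is possible because the left side equals $\alpha_c(\tau')<\alpha_c(\tau)$ at $\beta=1$.

Let $m\ge2$, $q=\gamma/m$ and $n=\lceil\tau'm\rceil$. The ground set consists of a node $o^*$, a set $\mathcal L$ of $m-1$ nodes, and two sets $\mathcal D_1,\mathcal D_2$ of $\nu\ge m$ nodes each. Put $\varphi(0)=0$, and put $\varphi(l)=\beta(\gamma+l-1)/m<1$ for $1\le l\le m-1$. Define
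$$f(\mathcal S)=\frac q\beta\min\big\{n,\ n\mathbf 1[o^*\in\mathcal S]+|\mathcal S\cap\mathcal D_1|\big\}+\Big[1-(1-q)^{|\mathcal S\cap\mathcal D_2|}\big(1-\varphi(|\mathcal S\cap\mathcal L|)\big)\Big].$$
The bracketed term adapts the classical tight example for the greedy algorithm (see [4]) to curvature $c$.

The first term is monotone and submodular. For the second, write $d=|\mathcal S\cap\mathcal D_2|$ and $l=|\mathcal S\cap\mathcal L|$. A new node of $\mathcal D_2$ has gain $q(1-q)^d(1-\varphi(l))$, which is nonincreasing in $\mathcal S$. A new node of $\mathcal L$ has gain $\beta q(1-q)^d$ if $l=0$, and $c$ times this value if $l\ge1$. Hence $f\in\mathcal F_c$.

Consider the event that $o^*\notin\mathcal R_i$ for all $i<n$, and that every $\mathcal R_i$ meets both $\mathcal D_1$ and $\mathcal D_2$. By (3), the second condition holds with probability tending to one as $\nu\to\infty$. The probability of the event therefore tends to $\prod_{i<n}(1-p_i)$.

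On this event, the first $n$ selections lie in $\mathcal D_1$, because $q/\beta>q>\beta q$. Afterwards $o^*$ and the nodes of $\mathcal D_1$ have gain zero, and all remaining selections lie in $\mathcal D_2$. Comparing with the feasible set $\{o^*\}\cup\mathcal L$, we find
$$\frac{f(\mathcal S_m)}{f(\mathcal O)}\le\frac{qn/\beta+1-(1-q)^{m-n}}{qn/\beta+\varphi(m-1)}.$$
As $m\to\infty$, the right side tends to the left side of (11), and $\prod_{i<n}(1-p_i)\to\exp(-\int_0^{\tau'}\pi)$. Thus
$$\liminf_{m\to\infty}P_m(\alpha_c(\tau))\ge\exp\Big(-\int_0^{\tau'}\pi\Big).$$
Letting $\tau'\downarrow\tau$ completes the proof. ∎
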